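## THE SET-VALUED MULTIPLIER RULE WITHOUT CONVEXITY AND ITS EXCEPTIONAL SETS

Claude

*Autonomous unpublished manuscript*

Luc and Malivert proved a multiplier rule for set-valued optimisation problems whose Dini lower derivative has a convex range. We consider problems in separable normed spaces, with solid ordering cones and a linearly open equality constraint. We show that the rule holds with no convexity or continuity assumption outside an exceptional set of parameters, and we determine exactly which sets can consist of exceptional parameters. For a scalar objective and $d$ scalar constraints the parameter is the right-hand side. The exceptional set then has Hausdorff dimension at most $d-cd^{-24}$, where $c>0$ is an absolute constant, and for some problems it has dimension at least $d-1/d$. For invex problems satisfying a constraint qualification, we obtain exact Wolfe duality outside the same set.

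### 1. INTRODUCTION

Let $F$, $G$ and $P$ be set-valued maps from $X$ to $E$, $E_1$ and $E_2$, where $E$ and $E_1$ are ordered by convex cones $C$ and $K$ with nonempty interiors. For $b=(b_1,b_2)$ consider the problem

$$(CP_b)\qquad \min F(x),\qquad G(x)\cap(b_1-K)\neq\emptyset,\qquad b_2\in P(x).$$

The main necessary condition of Luc and Malivert [9, Theorem 5.8] gives a linear multiplier at a local weak minimiser, valid simultaneously for all values of the Dini lower derivative of $(F+C,G+K,P)$. For invex data such a multiplier leads to an exact dual of Wolfe type. Their proof uses two hypotheses: $P$ is a single-valued map to which Lyusternik's theorem applies, and the joint range of the derivative is convex. The second hypothesis cannot simply be deleted at a given $b$, even for invex problems (Example 6.3). The purpose of this paper is to find out exactly how often the conclusion can fail without it.

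One way of avoiding the convexity hypothesis is to change the conclusion, by using convexified derivatives as in [12] or nonlinear multipliers as in [6]. Another is to prove a generic statement. Spingarn and Rockafellar [11] did so for almost all members of a family of smooth problems. For nonsmooth problems one can apply to the optimal value function the almost everywhere differentiability of cone-monotone functions [2], or the finer results of Preiss and Zajíček [10], Ioffe [8] and Zajíček [13] on directional derivatives. The closest to our work is [8], on the typical convexity of upper Dini–Hadamard derivatives. The exceptional sets in these results are null or $\sigma$-directionally porous, and sets of either kind can have full Hausdorff dimension.

We introduce a smaller class, the $\sigma$-acyclic sets. Suppose that the spaces are separable and normed and that $P$, which may be set-valued, is linearly open around the minimiser. Nothing is assumed about $F$ and $G$. For a scalar objective our results are as follows.

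- (i) The multiplier rule of [9] holds at all such local minimisers, for every $b$ outside a $\sigma$-acyclic set (Theorem 5.1).
- (ii) For every $\sigma$-acyclic set there is a problem for which the rule fails at each $b$ in that set. Hence no smaller class will do (Theorem 5.3).
- (iii) In $\mathbb R^d$ a $\sigma$-acyclic set has dimension at most $d-cd^{-24}$, with $c>0$ absolute (Theorem 4.1). For $d\ge2$ this cannot be replaced by a number less than $d-1/d$, even for Lipschitz objectives and linear constraints (Theorem 5.4).

For a vector objective, Theorem 5.1 holds with $b$ replaced by the pair formed by the minimal value and $b$, taken modulo a direction in $\operatorname{int}C$.

The bound in (iii) does not follow from any theorem on generic convexity. Indeed, for $d\ge2$ the convexity hypothesis of [9] can fail on sets of dimension arbitrarily close to $d$ (Remark 5.5), while its conclusion cannot. We do not determine the best exponent in (iii).

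Section 2 relates Dini lower derivatives to interior directions of the image of the problem. Acyclic sets are introduced in Section 3 and their dimension is estimated in Section 4. Section 5 contains the optimality conditions. Section 6 treats duality for invex problems, including a result for a prescribed right-hand side when there are only inequality constraints and enough tightened problems have solutions.

### 2. DINI LOWER DERIVATIVES

Throughout, $X,E,E_1,E_2$ are separable real normed spaces. Products carry the maximum norm, and $B(x,s)$ is an open ball. The convex cones $C$ and $K$ contain zero and have nonempty interiors, and $C\ne E$. A missing constraint is represented by the space $\{0\}$. Put

$$Y=E\times E_1\times E_2,\qquad \Phi=(F+C,G+K,P).$$

For $q\in\Phi(x)$ and $u\in X$, the Dini lower derivative $D_{\rm low}\Phi(x,q)(u)$ is the set of $p\in Y$ such that

$$\operatorname{dist}\big(p,(\Phi(x+tu')-q)/t\big)\to0\quad\text{as }(t,u')\to(0^+,u).$$

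We denote its range $D_{\rm low}\Phi(x,q)(X)$ by $R(x,q)$.

A triple $(x_0,y_0,z_0)$ is feasible for $(CP_b)$ if $y_0\in F(x_0)$, $z_0\in G(x_0)\cap(b_1-K)$ and $b_2\in P(x_0)$. It is a local weak minimiser if $x_0$ has a neighbourhood $U$ such that no feasible $(x,y,z)$ with $x\in U$ satisfies $y\in y_0-\operatorname{int}C$. If $U=X$ it is a weak minimiser.

We call a feasible triple *regular* if $P$ is linearly open around $(x_0,b_2)$. This means that for some $\kappa>0$,

$$B(r,\kappa s)\subset P(B(x,s))\tag{2.1}$$

whenever $(x,r)\in\operatorname{graph}P$ is close enough to $(x_0,b_2)$ and $s>0$ is small enough, uniformly in $(x,r)$. Regularity is automatic when $P$ is absent. In Banach spaces it holds if $P$ is single-valued and strictly differentiable at $x_0$ with surjective derivative (the Lyusternik–Graves theorem). It also holds if $P$ has a closed convex graph and $b_2\in\operatorname{int}P(X)$ (the Robinson–Ursescu theorem); see [4].

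DEFINITION 2.1: A *multiplier* at a feasible triple $(x_0,y_0,z_0)$ of $(CP_b)$ is a nonzero $(\xi,\zeta,\nu)\in Y'$ such that $\xi\ge0$ on $C$, $\zeta\ge0$ on $K$, $\zeta(z_0-b_1)=0$ and

$$\xi(v)+\zeta(w)+\nu(r)\ge0\quad\text{for all }(v,w,r)\in R(x_0,y_0,z_0,b_2).$$

The existence of a multiplier is the conclusion of [9, Theorem 5.8]. There it is also shown that $\xi\neq0$ under the constraint qualification

$$R(x_0,y_0,z_0,b_2)\cap\big(E\times(-\operatorname{int}K)\times\{0\}\big)\ne\emptyset.\tag{2.2}$$

For $S\subset Y$ let $I(S,q)$ be the Dubovitskii–Milyutin cone of interior directions. Thus $p\in I(S,q)$ if there is $\gamma>0$ with $q+tB(p,\gamma)\subset S$ for $0<t<\gamma$. This set is open and stable under multiplication by positive numbers.

**PROPOSITION 2.2.** *Let $(x_0,y_0,z_0)$ be a regular feasible triple of $(CP_b)$, let $U$ be a neighbourhood of $x_0$, and put $q_0=(y_0,b_1,b_2)$. If $(v,w,r)\in R(x_0,y_0,z_0,b_2)$, $c\in\operatorname{int}C$, $k\in\operatorname{int}K$ and $s\ge0$, then*

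$$\big(v+c,\ w+k+s(z_0-b_1),\ r\big)\in I(\Phi(U),q_0).\tag{2.3}$$

**PROOF:** Let $(v,w,r)$ be a value of the derivative in the direction $u$. Choose $\rho>0$ with $B(c,2\rho)\subset C$ and $B(k,2\rho)\subset K$. There is $\gamma>0$ such that, for $0<t<\gamma$ and $u'\in B(u,\gamma)$, we have $x_0+tu'\in U$, the set $F(x_0+tu')+C$ meets $y_0+tB(v,\rho)$, and $G(x_0+tu')+K$ meets $z_0+tB(w,\rho)$. By the choice of $\rho$,

$$y_0+tB(v+c,\rho)\subset F(x_0+tu')+C,\qquad z_0+tB(w+k,\rho)\subset G(x_0+tu')+K.$$

If $ts\le1$, we may add $(1-ts)(b_1-z_0)\in K$ to the second inclusion. This gives

$$b_1+tB\big(w+k+s(z_0-b_1),\rho\big)\subset G(x_0+tu')+K.$$

Moreover, there are $r_t\to r$ with $b_2+tr_t\in P(x_0+tu)$. Apply (2.1) at this point of the graph with radius $t\gamma$. For all small $t$, each $r'\in B(r,\kappa\gamma/2)$ then satisfies $b_2+tr'\in P(x_0+tu')$ for some $u'\in B(u,\gamma)$. Since the preceding inclusions hold for this $u'$, we obtain (2.3). □

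**PROPOSITION 2.3.** *In the situation of Proposition 2.2, suppose that $0\notin\operatorname{conv}I(\Phi(U),q_0)$. Then there is a multiplier at $(x_0,y_0,z_0)$. If (2.2) holds, it can be chosen with $\xi\ne0$.*

**PROOF:** If $R(x_0,y_0,z_0,b_2)$ is empty, take $\zeta=0$, $\nu=0$ and any nonzero $\xi$ which is nonnegative on $C$.

Otherwise $\operatorname{conv}I(\Phi(U),q_0)$ is a nonempty open convex set which does not contain zero. Hence some $(\xi,\zeta,\nu)\in Y'$ is positive on all the vectors (2.3). Replacing $c$ or $k$ by large multiples shows that $\xi\ge0$ on $C$ and $\zeta\ge0$ on $K$. Letting $s\to\infty$ gives $\zeta(z_0-b_1)\ge0$, and equality holds because $z_0-b_1\in-K$. Taking $s=0$ and letting $c,k\to0$ gives the inequality of Definition 2.1.

Under (2.2) we may take $r=0$, $k=-w$ and $s=0$ in (2.3). Then $\xi(v+c)>0$, so $\xi\ne0$. □

### 3. ACYCLIC SETS

DEFINITION 3.1: A subset $A$ of a normed space is *acyclic* if there are nonzero vectors $h_0,\dots,h_k$ with $h_0+\dots+h_k=0$, a number $\delta>0$ and a function $T:A\to\mathbb R$ such that, for all $a,a'\in A$, $t>0$ and $0\le i\le k$,

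$$\|a'-a-th_i\|<\delta t\quad\Longrightarrow\quad T(a')\ge T(a)+t.\tag{3.1}$$

A countable union of acyclic sets is called *$\sigma$-acyclic*.

Thus the $h_i$ form a closed polygon, but one cannot return to a point of $A$ by steps within $A$ in directions close to the $h_i$. No regularity is required of $A$ or $T$, and subsets of acyclic sets are acyclic.

Fix $e\in\operatorname{int}C$ and $\xi_0\in E'$ with $\xi_0(e)=1$. Identify $e$ with $(e,0,0)$ and put $Z=\ker\xi_0\times E_1\times E_2$. Every $q\in Y$ is uniquely written as

$$q=\pi(q)+\tau(q)e,\qquad \pi(q)\in Z,\quad \tau(q)\in\mathbb R.$$

If $E=\mathbb R$, then $Z=E_1\times E_2$ and $\pi(y,b)=b$. We leave aside the trivial case $Z=\{0\}$.

The next proof uses a countable decomposition of the kind familiar from [10, 13].

**THEOREM 3.2.** *Let $S$ be any subset of $Y$. Let $\Sigma(S)$ be the set of $q\in S$ such that $q-te\notin S$ for all $t>0$ and $0\in\operatorname{conv}I(S,q)$. Then $\pi(\Sigma(S))$ is $\sigma$-acyclic.*

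**PROOF:** Let $q\in\Sigma(S)$. Finitely many vectors of $I(S,q)$ have sum zero. Subtracting a small positive multiple of $e$ from one of them, we obtain vectors $h_i+s_ie\in I(S,q)$, $0\le i\le k$, with $h_i\in Z$ and

$$\sum h_i=0,\qquad\sum s_i<0.\tag{3.2}$$

Choose such a family with $k$ minimal. Since $-e\notin I(S,q)$, we have $k\ge1$.

We claim that $h_1,\dots,h_k$ are linearly independent. Otherwise $\sum_{i=0}^k c_ih_i=0$ for some numbers $c_i$ which are not all equal. Adding a common constant to them, we can arrange that $\sum c_is_i=0$ as well. Let $|c_j|$ be maximal. The numbers $1-c_i/c_j$ are nonnegative and one of them is zero. Multiplying $h_i+s_ie$ by $1-c_i/c_j$ and discarding the terms with coefficient zero gives a shorter family satisfying (3.2). This proves the claim. In particular all $h_i$ are nonzero.

Fix a countable dense additive subgroup of $Z$. As $I(S,q)$ is open, a small perturbation puts all $h_i$ in this subgroup and makes all $s_i$ rational, while preserving (3.2) and the independence. There is then a rational $\gamma>0$ such that

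$$q+t(h+s_ie)\in S\quad\text{whenever }0<t<\gamma,\ h\in Z,\ \|h-h_i\|<\gamma.\tag{3.3}$$

Only countably many data $(k,(h_i),(s_i),\gamma)$ occur. Fix one of them, and let $\Sigma_0$ be the set of $q\in\Sigma(S)$ which satisfy (3.3).

Put $s=-\sum s_i/(k+1)>0$. Choose $\theta\in Z'$ with $\theta(h_i)=s_i+s$ for $1\le i\le k$. By (3.2) the same equality holds for $i=0$. Choose $\delta\in(0,\gamma)$ with $\delta\|\theta\|\le s/2$ and $2\delta\le\min\|h_i\|$. Since $Z$ is separable, it suffices to prove that each $A\subset\pi(\Sigma_0)$ of diameter less than $\gamma\delta$ is acyclic.

For $a\in A$ let $\varphi(a)$ be the least number with $a+\varphi(a)e\in S$. It exists, and $a+\varphi(a)e\in\Sigma_0$, by the definition of $\Sigma(S)$. Suppose that $a,a'\in A$ and $\|a'-a-th_i\|<\delta t$. Then $\delta t<\|a'-a\|<\gamma\delta$, so $t<\gamma$. Applying (3.3) with $h=(a'-a)/t$ gives

$$\varphi(a')\le\varphi(a)+ts_i.$$

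On the other hand, $\theta(a'-a)\ge t(s_i+s/2)$. Hence $T=2(\theta-\varphi)/s$ satisfies (3.1). □

A set $A$ is directionally porous if for each $a\in A$ there is a vector $g$ with $\limsup_{t\to0^+}\operatorname{dist}(a+tg,A)/t>0$. In a separable Banach space, countable unions of such sets are meagre and Gauss null [1, Chapter 6].

**PROPOSITION 3.3.** *Every acyclic set is directionally porous. An acyclic subset of $\mathbb R$ has at most one point.*

**PROOF:** Put $g_0=0$ and $g_{j+1}=g_j+h_j$, so that $g_{k+1}=0$. Suppose that $a\in A$ and $\operatorname{dist}(a+tg_j,A)=o(t)$ for every $j$. For small $t$ there are $a_j\in A$ with $\|a_j-a-tg_j\|<\delta t/2$ and $a_0=a_{k+1}=a$. Then (3.1) gives $T(a)\ge T(a)+(k+1)t$, which is impossible.

In $\mathbb R$ the $h_i$ take both signs. Two distinct points of $A$ would therefore satisfy $T(a)<T(a')<T(a)$. □

### 4. THE DIMENSION OF ACYCLIC SETS

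**THEOREM 4.1.** *There is an absolute constant $c>0$ such that every bounded acyclic subset of $\mathbb R^d$ has upper box dimension at most $d-cd^{-24}$. Consequently every $\sigma$-acyclic subset of $\mathbb R^d$ has Hausdorff and packing dimension at most $d-cd^{-24}$.*

The point is that the bound does not depend on the aperture $\delta$ in (3.1). A related phenomenon is the power saving of Gowers and Long [7] for 2-increasing sequences of triples, whose proof also combines the absence of cycles with an induction on scales. Our induction uses entropy, and the hypothesis $\sum h_i=0$ enters through an integration by parts.

In this section $\mathbb R^d$ has the maximum norm, $h_1,\dots,h_d$ is its standard basis, and $h_0=-(h_1+\dots+h_d)$. Put $\Omega=[0,1]^d$ and

$$\alpha=\frac1{50(d+1)^2},\qquad\rho=\frac{\alpha}{8d},\qquad J=[\rho,1-\rho]^d.$$

Note that $1/\rho$ is an integer. Take a smooth function $\psi$ with values in $[0,1]$ which equals $1$ on $J$ and vanishes outside $[\rho/2,1-\rho/2]^d$. Put $u_i=\partial_{h_i}\psi$. Then

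$$u_0+u_1+\dots+u_d=0.\tag{4.1}$$

We take for $\psi$ a product of functions of one variable whose first two derivatives are $O(\rho^{-1})$ and $O(\rho^{-2})$. Thus

$$\sup|u_i|+\sup|\partial_{h_i}u_i|\le V:=c_1d^8$$

for an absolute constant $c_1\ge1$. Put $\omega=\alpha/(4(d+1)V)$, and let $n$ be the least positive multiple of $1/\rho$ with $1/(n\rho)\le\omega$. Then $1/\omega=O(d^{11})$ and $n=O(d^{14})$.

Divide $\Omega$ into open cubes of side $n^{-j}$, the cubes of *generation* $j$. Those of generation $1$ are called *cells*. A family of cubes of one generation is *ordered* if it can be enumerated so that $Q$ precedes $Q'$ whenever $Q\ne Q'$ and there are $x\in Q$, $t>0$ and $i$ with $x+th_i\in Q'$. Let $\mathcal M_j$ be the set of probability densities on $\Omega$ which are constant on each cube of generation $j$ and vanish outside some ordered family of such cubes. Null sets will be ignored.

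An *$i$-chord* $\ell$ is the intersection of $\Omega$ with an oriented line $t\mapsto x+th_i$. Its length $|\ell|\le1$ is measured in the parameter $t$, and $\lambda_\ell$ is the uniform probability on it.

Let $f\in\mathcal M_j$ and let $x$ be a random point with law $\mu=f\,dx$. We write $\ell_i$ for the $i$-chord through $x$, $\mu_{\ell_i}$ for the conditional law of $x$ given $\ell_i$, and $\mathbb E$ for the expectation. Let $A_if(x)$ be the mean of $f$ over the $i$-chord through $x$. Let $A_i'f(x)$ be its mean over the part of that chord which lies in the cell of $x$. With natural logarithms, define

$$\mathcal E(f)=\int f\log f,\qquad \mathcal E_i(f)=\int f\log\frac f{A_if},\qquad \Gamma(f)=2\sum_{i=0}^d\mathcal E_i(f)-\mathcal E(f).$$

Since $\mathcal E(f)-\mathcal E_i(f)=\int A_if\log A_if\ge0$, we have

$$\Gamma(f)\le(2d+1)\mathcal E(f).\tag{4.2}$$

The corresponding quantities at the scale of the cells are

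$$\Delta=\sum_{\text{cells }Q}\mu(Q)\log\big(n^d\mu(Q)\big),\qquad \Delta_i=\int f\log\frac{A_i'f}{A_if}=\int A_i'f\log\frac{A_i'f}{A_if}.$$

They are relative entropies, hence nonnegative. Pinsker's inequality [3] gives

$$\sum_Q|\mu(Q)-n^{-d}|\le\sqrt{2\Delta},\qquad\int|A_i'f-A_if|\le\sqrt{2\Delta_i}.\tag{4.3}$$

We also have the following form of Han's inequality:

$$\Delta\le\Delta_1+\dots+\Delta_d.\tag{4.4}$$

Indeed, put $k_i=\lfloor nx_i\rfloor$ and let $H$ denote Shannon entropy. For $i\ge1$,

$$\Delta_i=\log n-H(k_i\mid x_l,\ l\ne i)\ge\log n-H(k_i\mid k_1,\dots,k_{i-1}),$$

and the right-hand sides add up to $\Delta$.

Let $\chi(s)=-s\log s-(1-s)\log(1-s)$. We shall use the elementary bounds $\chi(s)\le2\sqrt{\min(s,1-s)}$ and $\chi(1/3)>0.63$.

**LEMMA 4.2.** *Let $f\in\mathcal M_j$, $j\ge1$, and suppose that $\sum_{i=0}^d\Delta_i<\omega^2/2$. Then there is a union $B$ of cubes of generation $j$ such that $1/3\le\mu(B)\le2/3$ and*

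$$\mathbb E\,\chi\big(\mu_{\ell_i}(B)\big)\le2\sqrt\alpha,\qquad i=0,\dots,d.$$

**PROOF:** By (4.3) and (4.4), every cell has mass at most $n^{-d}+\omega<1/3$. So does every cube of generation $j$. Hence some final segment of the ordered family carrying $f$ has a union $B$ with $1/3\le\mu(B)\le2/3$. Since $\Omega\setminus J$ is a union of cells, the same inequalities give

$$\mu(\Omega\setminus J)\le2d\rho+\omega\le\alpha/2.\tag{4.5}$$

For an $i$-chord $\ell$, let $z(\ell)$ be the first point of the closure of $B\cap\ell$, or the last point of $\ell$ if $B\cap\ell$ is empty. Let $\ell^+$ be the part of $\ell$ after $z(\ell)$. As the family is ordered, $B\cap\ell$ and $\ell^+$ differ by a $\mu_\ell$-null set.

Put $\vartheta(\ell)=\sum_Q|\mu_\ell(Q)-\lambda_\ell(Q)|$, the sum being over the cells. By (4.3),

$$\mathbb E\,\vartheta(\ell_i)=\int|A_i'f-A_if|\le\omega.$$

Suppose that $\ell$ meets the support of $\psi$. Then $|\ell|\ge\rho$, so each cell has $\lambda_\ell$-measure at most $1/(n\rho)\le\omega$. The distribution functions of $\mu_\ell$ and $\lambda_\ell$ differ by at most $\vartheta(\ell)$ at the boundaries of cells. By monotonicity they differ by at most $\vartheta(\ell)+\omega$ everywhere. The function $u_i1_{\ell^+}$ has total variation at most $V$ along $\ell$. Therefore

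$$\int_Bu_i\,d\mu_\ell\le\int_{\ell^+}u_i\,d\lambda_\ell+V(\vartheta(\ell)+\omega).$$

Since $\psi$ vanishes at the ends of $\ell$, the last integral equals $-\psi(z(\ell))/|\ell|$. Thus

$$\int_Bu_i\,d\mu_\ell\le-\psi(z(\ell))+V(\vartheta(\ell)+\omega).$$

This inequality is trivially true when $\ell$ misses the support of $\psi$. Take expectations and sum over $i$. By (4.1) the left-hand sides add up to zero, and we obtain

$$\sum_{i=0}^d\mathbb E\,\psi(z(\ell_i))\le2(d+1)V\omega=\alpha/2.\tag{4.6}$$

If $z(\ell)\in J$, then $\psi(z(\ell))=1$. If $z(\ell)\notin J$, then the segment $\ell\cap J$ lies on one side of $z(\ell)$. In both cases

$$\min\big(\mu_\ell(B),1-\mu_\ell(B)\big)\le\psi(z(\ell))+\mu_\ell(\Omega\setminus J).$$

By (4.5) and (4.6), the left-hand side with $\ell=\ell_i$ has expectation at most $\alpha$. The bound on $\chi$ and Jensen's inequality finish the proof. □

**LEMMA 4.3.** *For every $f\in\mathcal M_j$ one has $\Gamma(f)\ge j\omega^2/2$.*

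**PROOF:** We use induction on $j$ and, for fixed $j$, on the number of cubes on which $f$ is positive. For $j=0$ we have $f=1$ and $\Gamma(f)=0$. Let $j\ge1$.

Suppose first that $\sum\Delta_i\ge\omega^2/2$. For each cell $Q$ of positive mass, restrict $f$ to $Q$, rescale $Q$ to $\Omega$ and normalise. This gives a density $f_Q\in\mathcal M_{j-1}$. Directly from the definitions,

$$\mathcal E(f)=\Delta+\sum_Q\mu(Q)\mathcal E(f_Q),\qquad\mathcal E_i(f)=\Delta_i+\sum_Q\mu(Q)\mathcal E_i(f_Q).$$

By (4.4) and the induction hypothesis,

$$\Gamma(f)\ge\sum_{i=0}^d\Delta_i+\sum_Q\mu(Q)\Gamma(f_Q)\ge j\omega^2/2.$$

Otherwise take $B$ from Lemma 4.2. Put $\beta=\mu(B)$, $f_1=f1_B/\beta$ and $f_0=f1_{\Omega\setminus B}/(1-\beta)$. Both densities belong to $\mathcal M_j$ and are positive on fewer cubes than $f$. On an $i$-chord $\ell$ we have $A_i(f1_B)=\mu_\ell(B)A_if$. Hence

$$\beta\mathcal E(f_1)+(1-\beta)\mathcal E(f_0)=\mathcal E(f)+\chi(\beta),$$

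$$\beta\mathcal E_i(f_1)+(1-\beta)\mathcal E_i(f_0)=\mathcal E_i(f)+\mathbb E\,\chi\big(\mu_{\ell_i}(B)\big).$$

It follows that

$$\Gamma(f)\ge\beta\Gamma(f_1)+(1-\beta)\Gamma(f_0)+\chi(\beta)-4(d+1)\sqrt\alpha.$$

Here $\chi(\beta)>0.63$ and $4(d+1)\sqrt\alpha=4/\sqrt{50}<0.57$. The induction hypothesis gives the result. □

**PROOF OF THEOREM 4.1:** Consider an ordered family of $m\ge1$ cubes of generation $j$, and let $f$ be the uniform density on their union. Then $\mathcal E(f)=jd\log n-\log m$. By (4.2) and Lemma 4.3,

$$m\le n^{j(d-\varepsilon)},\qquad\text{where }\ \varepsilon=\frac{\omega^2}{2(2d+1)\log n}\ge cd^{-24}.\tag{4.7}$$

Now let $A$ be bounded and acyclic. By (3.1) there is an open cone $O$ with $0\in\operatorname{conv}O$ such that $T(a')>T(a)$ whenever $a'-a\in O$. By Carathéodory's theorem there are $d+1$ vectors in $O$ with sum zero (split one of them into positive multiples if there are fewer). After a small perturbation which preserves the sum, $d$ of them are linearly independent. By an affine change of variables we may therefore assume that $A\subset\Omega$ and that $O$ contains balls $B(h_i,\delta)$ around the standard vectors $h_0,\dots,h_d$.

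Fix an integer $M>1+2/\delta$. Consider the cubes of generation $j$ whose closures meet $A$, and divide them into $M^d$ classes according to their integer coordinates modulo $M$. For each such cube $Q$ choose $a_Q\in A\cap\overline Q$.

Let $Q\ne Q'$ belong to one class, and suppose that $x\in Q$ and $x+th_i\in Q'$ with $t>0$. Then $t\ge(M-1)n^{-j}$, and so

$$\|a_{Q'}-a_Q-th_i\|\le2n^{-j}<\delta t.$$

Thus $T(a_{Q'})>T(a_Q)$, and each class is an ordered family. By (4.7), $A$ is covered by at most $M^dn^{j(d-\varepsilon)}$ closed cubes of side $n^{-j}$. As $M$ does not depend on $j$, the upper box dimension of $A$ is at most $d-\varepsilon$. The last assertion follows because a $\sigma$-acyclic set is a countable union of bounded acyclic sets. □

In the opposite direction, acyclic sets can be much larger than hypersurfaces. We obtain examples by projecting product sets. For $d=2$ the exponent is the familiar $3/2$ of the product construction in [7].

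**PROPOSITION 4.4.** *Let $d\ge2$ and $\gamma<d-1/d$. There is a compact set $A\subset\mathbb R^d$ of Hausdorff dimension greater than $\gamma$ which satisfies (3.1) with the vectors $h_0,\dots,h_d$ and a Lipschitz function $T$.*

**PROOF:** For a large integer $M$ choose distinct primes $m_0,\dots,m_d$ in $[M,2M]$, and put

$$N=M^d,\qquad W=\prod_{l=0}^d\big(m_l\mathbb Z\cap[0,N)\big).$$

Then $|W|\ge(N/(2M))^{d+1}=2^{-d-1}N^{d-1/d}$. Define $L:\mathbb R^{d+1}\to\mathbb R^d$ by $Lx=\sum x_lh_l$, and let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$. We claim that

$$z\in W-W,\quad Lz=jh_i\quad\Longrightarrow\quad z=je_i.\tag{4.8}$$

Indeed, $z-je_i\in\ker L$, so the $d$ coordinates $z_l$ with $l\ne i$ are equal. Their common value is divisible by $\prod_{l\ne i}m_l\ge N$ and has modulus less than $N$. It is therefore zero, which proves (4.8).

Put $\lambda=1/(16(d+1)N)$. Let $W^*$ be the set of sums $\sum_{m\ge0}\lambda^mw_m$ with $w_m\in W$, and let $A=L(W^*)$. If the digit sequences of $x,x'\in W^*$ first differ at the index $m$, then

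$$x'-x=\lambda^m(z+z'),\qquad 0\ne z\in W-W,\qquad\|z'\|\le\frac1{8(d+1)}.$$

We have $\|Lz'\|\le1/4$. By (4.8), $Lz$ is a nonzero integer vector. Consequently

$$\tfrac34\lambda^m\le\|Lx'-Lx\|\le3N\lambda^m.\tag{4.9}$$

Thus $A$ is the disjoint union of $|W|$ copies of itself with ratio $\lambda$. Its Hausdorff dimension is $\log|W|/\log(1/\lambda)$ [5, Chapter 9], which exceeds $\gamma$ for large $M$. By (4.9), the formula $T(Lx)=2\sum x_l$ defines a Lipschitz function on $A$.

Let $\delta=1/(24N)$ and suppose that $\|Lx'-Lx-th_i\|<\delta t$. Then $x\ne x'$, and (4.9) gives $t<6N\lambda^m$. Hence $\delta t<\lambda^m/4$ and

$$\|Lz-t\lambda^{-m}h_i\|<1/2.$$

Since $Lz$ is an integer vector, $Lz=jh_i$ for an integer $j$ with $|j-t\lambda^{-m}|<1/2$. By (4.8), $z=je_i$. As $z\neq0$ and $t>0$, we have $j\ge1$. Therefore

$$T(Lx')-T(Lx)\ge2\lambda^m(j-1/8)\ge\lambda^m(j+1/2)>t.$$

This is (3.1). □

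### 5. OPTIMALITY CONDITIONS WITH EXPLICIT CONSTRAINTS

We return to the notation of Sections 2 and 3. No invexity is assumed in this section.

**THEOREM 5.1.** *Let $F$, $G$ and $P$ be arbitrary set-valued maps. There is a $\sigma$-acyclic set $\mathcal N\subset Z$ with the following property. For every $b$, each regular local weak minimiser $(x_0,y_0,z_0)$ of $(CP_b)$ with $\pi(y_0,b)\notin\mathcal N$ has a multiplier $(\xi,\zeta,\nu)$. If (2.2) holds, the multiplier can be chosen with $\xi\ne0$.*

**PROOF:** Let $\{U_m\}$ be a countable base of open sets of $X$, and put

$$\mathcal N=\bigcup_m\pi\big(\Sigma(\Phi(U_m))\big).$$

This set is $\sigma$-acyclic by Theorem 3.2.

Let $(x_0,y_0,z_0)$ be as in the statement, and choose $U_m\ni x_0$ on which it is a weak minimiser. The point $q_0=(y_0,b)$ belongs to $\Phi(x_0)$. Suppose that $q_0-te\in\Phi(x)$ for some $x\in U_m$ and $t>0$. Then there is a feasible triple $(x,y,z)$ with $y\in y_0-te-C\subset y_0-\operatorname{int}C$, which is impossible. Since $q_0\notin\Sigma(\Phi(U_m))$, we conclude that $0\notin\operatorname{conv}I(\Phi(U_m),q_0)$. Proposition 2.3 now applies. □

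When $E=\mathbb R$ and $C=\mathbb R_+$, we call $b$ *exceptional* if $(CP_b)$ has a regular local minimiser without a multiplier. Theorem 5.1, Proposition 3.3 and Theorem 4.1 give the following result.

**COROLLARY 5.2.** *For a scalar objective the exceptional right-hand sides form a $\sigma$-acyclic set. This set is meagre and Gauss null if $E_1$ and $E_2$ are Banach spaces. If $E_1\times E_2$ has finite dimension $d\geq1$, it has Hausdorff and packing dimension at most $d-cd^{-24}$. If $d=1$, it is countable.*

For a vector objective the same bounds apply to $\mathcal N$, with $d=\dim Y-1$. We next show that the class of $\sigma$-acyclic sets cannot be reduced.

**THEOREM 5.3.** *Let $A$ be a subset of a nonzero separable normed space $Z$. There is a problem with a scalar objective and $E_1\times E_2=Z$ for which every $b\in A$ is exceptional if and only if $A$ is $\sigma$-acyclic.*

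**PROOF:** Necessity is Corollary 5.2. Conversely, let $A=\bigcup_{m\ge1}A_m$, where $A_m$ satisfies (3.1) with data $h_i^m$, $\delta_m$ and $T_m$. Take $X=\mathbb R\times Z$, $E_1=\{0\}$, $E_2=Z$ and $P(s,x)=x$. All feasible triples are then regular. For $|s-m|<1/2$ put

$$F(s,x)=\big\{-T_m(a)-t:\ a\in A_m,\ t\ge0,\ \|x-a-th_i^m\|\le\delta_mt/2\text{ for some }i\big\},$$

and let $F$ be empty elsewhere.

Let $b\in A_m$. By (3.1), the least element of $F(s,b)$ is $-T_m(b)$ whenever $|s-m|<1/2$. Hence $(m,b)$ gives a local minimiser of $(CP_b)$ with this value. Taking $a=b$ in the definition of $F$, we see that the range of the Dini lower derivative at this minimiser contains $(-1,0,h)$ whenever $\|h-h_i^m\|<\delta_m/2$.

A multiplier would satisfy $\nu(h)\ge\xi\ge0$ for all these $h$. Summing over $h=h_i^m$ gives $\xi=0$ and $\nu(h_i^m)=0$. Since $\nu$ is nonnegative near $h_i^m$, it follows that $\nu=0$. Thus $b$ is exceptional. □

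Applied to a countable union of the sets of Proposition 4.4, this theorem gives an exceptional set of dimension at least $d-1/d$.

Large exceptional sets also occur for single-valued data. Given a Lipschitz function $f$ on $\mathbb R^d$, choose $L$ so large that $F(x)=f(x)-L\sum x_j$ is nonincreasing in each variable, and consider

$$\min F(x),\qquad x\in b-\mathbb R^d_+.\tag{5.1}$$

Here $G(x)=x$ and $P$ is absent. The point $x=b$ is a global minimiser. Write $f^+(b;w)=\limsup_{t\to0^+}(f(b+tw)-f(b))/t$. Since $F$ is Lipschitz, the Dini lower derivative in a direction $u$ consists of the pairs $(v,w)$ with $v\ge F^+(b;u)$ and $w\ge u$. Since $F^+(b;\cdot)$ is nonincreasing, its range is

$$\Big\{(v,w):\ v\ge f^+(b;w)-L\sum w_j\Big\}.\tag{5.2}$$

**THEOREM 5.4.** *Let $d\ge2$ and $\gamma<d-1/d$. There is a Lipschitz function $f$ such that the set of $b$ for which the minimiser $x=b$ of (5.1) has no multiplier has Hausdorff dimension greater than $\gamma$.*

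**PROOF:** Take $A$, $T$ and $\delta$ from Proposition 4.4, and let $L_0$ be a Lipschitz constant of $T$. Put $L=L_0+(L_0+1)/\delta$. For $a,a'\in A$ and $t\ge0$,

$$T(a)-T(a')+t\le L\|a'-a-th_i\|.\tag{5.3}$$

If the norm on the right is less than $\delta t$, this follows from (3.1). Otherwise it follows from the Lipschitz bound and the choice of $L$. Define

$$f(x)=\inf\big\{-T(a)-t+L\|x-a-th_i\|:\ a\in A,\ t\ge0,\ 0\le i\le d\big\}.$$

Since $A$ and $T$ are bounded and $L\ge1$, the function $f$ is finite and $L$-Lipschitz. By (5.3), $f=-T$ on $A$. Hence $f^+(b;h_i)\le-1$ for $b\in A$.

Let $(\xi,\zeta)$ be a multiplier at such a $b$. Apply it to the boundary points of (5.2) with $w=h_0,\dots,h_d$ and add. This gives $\xi\sum_if^+(b;h_i)\ge0$, so $\xi=0$. Every $w\in\mathbb R^d$ occurs in (5.2), so $\zeta=0$ too, a contradiction. □

**REMARK 5.5.** The convexity hypothesis of [9] can fail on much larger sets than its conclusion. Let $d\ge2$, let $M\subset[0,1]$ be a self-similar central Cantor set, and take

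$$f(x)=\min\big(\operatorname{dist}(x_1,M),\operatorname{dist}(x_2,M)\big).$$

For $b\in M\times M\times\mathbb R^{d-2}$, the function $f$ vanishes on all coordinate lines through $b$. If (5.2) were convex, we would have $f^+(b;\cdot)\le0$. As $f$ is nonnegative and Lipschitz, this would give $f(x)=o(\|x-b\|)$. But for every small $s$, the set $M$ has gaps of length comparable to $s$ within distance $s$ of each of its points. So (5.2) is nonconvex for all these $b$. They form a set whose dimension can be made arbitrarily close to $d$.

### 6. DUALITY

In this section we assume that for every $x\in X$ and $q\in(F,G,P)(x)$,

$$\Phi(X)\subset q+R(x,q)+C\times K\times\{0\}.\tag{6.1}$$

This holds if $(F,G,P)$ or $\Phi$ is $D_{\rm low}$-invex at these points in the sense of [9, Definition 3.1], with respect to any transformations $\eta$.

We use the following Wolfe type problem. It is modelled on the dual $(DS_1)$ of [9], with weak minimality in place of minimality:

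$$(WD_b)\qquad\max\ y+\ell_1(z-b_1)+\ell_2(r-b_2).$$

The variables are $x\in X$, $(y,z,r)\in(F,G,P)(x)$, and continuous linear operators $\ell_i:E_i\to E$. They are subject to $\ell_1(K)\subset C$ and

$$v+\ell_1(w)+\ell_2(r')\notin-\operatorname{int}C\quad\text{for all }(v,w,r')\in R(x,y,z,r).$$

Weak duality means that no value of $(WD_b)$ lies in $y'+\operatorname{int}C$ for a feasible triple $(x',y',z')$ of $(CP_b)$. The dual is exact if, in addition, the two problems have a common value.

**THEOREM 6.1.** *Under (6.1), weak duality holds for every $b$. Suppose further that $b$ is interior to the convex hull of the projection of $\Phi(X)$ on $E_1\times E_2$. If $(x_0,y_0,z_0)$ is a regular local weak minimiser of $(CP_b)$ with $\pi(y_0,b)\notin\mathcal N$, then $y_0$ is a value of $(WD_b)$, and the dual is exact.*

**PROOF:** Let $(x',y',z')$ be feasible for $(CP_b)$, and let $\bar y$ be the value of $(WD_b)$ at a feasible point $(x,y,z,r,\ell_1,\ell_2)$. Since $(y',b)\in\Phi(X)$, condition (6.1) gives

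$$(y'-y,\ b_1-z,\ b_2-r)=(v+c,\ w+k,\ r')$$

with $(v,w,r')\in R(x,y,z,r)$, $c\in C$ and $k\in K$. Thus $y'-\bar y\in v+\ell_1(w)+\ell_2(r')+C$. This set does not meet $-\operatorname{int}C$, which proves weak duality.

For the second part let $\Lambda=(\xi,\zeta,\nu)$ be the multiplier given by Theorem 5.1. From (6.1) and $\zeta(z_0-b_1)=0$ we obtain

$$\Lambda\big(q-(y_0,b)\big)\ge0\quad\text{for all }q\in\Phi(X).\tag{6.2}$$

If $\xi=0$, the assumption on $b$ forces $(\zeta,\nu)=0$. So $\xi\ne0$, and we may normalise so that $\xi(e)=1$. As in [9, Lemma 5.4], put $\ell_1=\zeta(\cdot)e$ and $\ell_2=\nu(\cdot)e$. Since $\xi$ is negative on $-\operatorname{int}C$, the point $(x_0,y_0,z_0,b_2,\ell_1,\ell_2)$ is feasible for $(WD_b)$. Its value is $y_0$. □

Inequality (6.2) is global, so it survives a passage to the limit. This allows us to treat a prescribed right-hand side.

**THEOREM 6.2.** *Assume that $P$ is absent, that (6.1) holds, and that some $(\hat y,\hat z)\in(F,G)(X)$ satisfies $\hat z\in b-\operatorname{int}K$. Let $(x_0,y_0,z_0)$ be a weak minimiser of $(CP_b)$. Let $\mathcal V$ be the set of points $\pi(y,b')$ such that $b'\in b-K$ and $y$ is the value of a local weak minimiser of $(CP_{b'})$. Suppose that no neighbourhood of $\pi(y_0,b)$ meets $\mathcal V$ in a $\sigma$-acyclic set. Then $(x_0,y_0,z_0)$ has a multiplier with $\xi\ne0$, and $y_0$ is a value of $(WD_b)$.*

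**PROOF:** Put $q_0=(y_0,b)$. By hypothesis there are pairs $q_m=(y_m,b^m)$, as in the definition of $\mathcal V$, with $\pi(q_m)\notin\mathcal N$ and $\pi(q_m)\to\pi(q_0)$. Write

$$q_m=q_0+a_m+s_me,\qquad a_m\in Z,\quad a_m\to0.$$

Since $b^m\in b-K$, the vector $y_m$ is a feasible value of $(CP_b)$. Thus $y_m-y_0\notin-\operatorname{int}C$, which implies $\liminf s_m\ge0$.

Theorem 5.1 gives multipliers $\Lambda_m=(\xi_m,\zeta_m)$ of norm one. As in (6.2),

$$\Lambda_m(q-q_0)\ge\Lambda_m(a_m)+s_m\xi_m(e)\quad\text{for all }q\in\Phi(X).\tag{6.3}$$

For a large $s>0$, the point $q_0+se$ lies in $(\hat y,\hat z)+\operatorname{int}(C\times K)$. So $\Phi(X)$ contains a ball $B(q_0+se,\rho)$, and (6.3) yields

$$\rho\le(s-s_m)\xi_m(e)+\|a_m\|.$$

Since $\xi_m(e)\ge0$, it follows that $\liminf\xi_m(e)>0$.

Let $\Lambda=(\xi,\zeta)$ be a weak* cluster point of the $\Lambda_m$. It is nonnegative on $C\times K$, it has $\xi(e)>0$, and by (6.3) it satisfies (6.2). Taking $q=(y_0,z_0)$ in (6.2) gives $\zeta(z_0-b)=0$. Hence $\Lambda$ is nonnegative on $\Phi(X)-(y_0,z_0)$, and therefore on $R(x_0,y_0,z_0)$. Thus $\Lambda$ is a multiplier, and we conclude as in Theorem 6.1. □

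For a scalar objective, $\mathcal V$ is the set of $b'\in b-K$ for which $(CP_{b'})$ has a local minimiser. When $E_1$ is a Banach space, the last hypothesis of Theorem 6.2 holds if all tightened problems close to $(CP_b)$ have solutions. When $E_1=\mathbb R^d$, it is enough that $\mathcal V$ have dimension greater than $d-cd^{-24}$ in every neighbourhood of $b$. When $d=1$, it is enough that $\mathcal V$ be uncountable in every neighbourhood of $b$. Some hypothesis of this kind is needed, as the following example shows.

**EXAMPLE 6.3.** Let $X=E=E_1=\mathbb R$, $C=K=\mathbb R_+$, $G(x)=x$ and $\varphi(x)=\min(-x,-2x)$. Put $F(x)=(\varphi(x),\infty)$ for $x\ne0$, and $F(0)=[0,\infty)$. At the origin $R=\{(v,w):v\ge\varphi(w)\}$. At every other point of the graph of $(F,G)$ we have $R=\mathbb R^2$. So (6.1) holds, and there are strictly feasible points for $b=0$.

The origin is a minimiser of $(CP_0)$. A multiplier would be nonnegative at $(-2,1)$ and $(1,-1)$. This gives $\xi\ge\zeta\ge2\xi\ge0$, so $\xi=\zeta=0$. Hence there is no multiplier, and $(WD_0)$ has no feasible point.
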